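\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Exact Delay Margins for Modular Parking of the Unicycle\\ in Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Parking laws for the unicycle in polar coordinates owe their modularity to the forward velocity $v=k_1\rho\cos\gamma$, which cancels the singularity at $\rho=0$. A delay undoes this cancellation. We keep this forward velocity, allow constant delays $D$ in the drive and $T$ in the steering, and consider memoryless $C^1$ steering laws that read the two angles and the ratio of the current speed to the distance. The vehicle starts from rest, or with stored commands that obey a natural speed bound. Global, locally exponential parking in polar coordinates is then possible if and only if $k_1D\le 1/e$ and $\lambda T<1$, where $\lambda$ is the smallest root of $\lambda=k_1e^{\lambda D}$. An explicit bounded law, which needs only upper bounds on the delays, covers the whole region. For known delays with $T>0$, the best exponential rate over all gains and all such steering laws is $\min\{1/D,(3-\sqrt5)/(2T)\}$, and a globally convergent law attains it.
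\end{abstract}

\section{Introduction}

Brockett's condition \cite{brockett} excludes continuous static stabilization of the unicycle in Cartesian coordinates, but not in polar coordinates, where global designs have long been available \cite{aicardi,astolfi,restrepo}. Todorovski, Kim, and Krsti\'c \cite{modular,part1} organize such designs into two modules. The forward velocity $v=k_1\rho\cos\gamma$ removes the distance $\rho$ from the angular dynamics, and the steering is then designed for the two angles alone. Inverse optimal and adaptive redesigns \cite{part2} and an extension to cars \cite{bicycle} have followed. These designs assume that the commands act instantaneously.

Delays in the unicycle have mostly been treated by prediction. Karafyllis and Krsti\'c \cite{karafyllis} combine a predictor with sampled-data feedback, and Bekiaris-Liberis and Krsti\'c \cite{bekiaris} compensate distinct drive and steering delays around a time-varying controller. Bajraktari et al.\ \cite{bajraktari} approximate the latter predictors and obtain semiglobal practical stability. These methods tolerate long delays, but they use the values of the delays and the input histories. Without compensation, Clark and Bloch \cite{clark} study the effect of a delay on a discontinuous controller for the nonholonomic integrator. We are not aware of a global delay margin for a polar parking law.

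This leaves a basic question: \emph{how much delay does the modular structure survive?} The structure rests on the identity $\rho/\rho=1$. A drive delay $D$ replaces this ratio by $\rho(t-D)/\rho(t)$, which is not bounded a priori, since commands already issued may carry the vehicle through the singularity. The question is therefore not one of regular perturbation.

In this note we answer it for constant delays and for memoryless steering that may read the vehicle's current speed. We give an explicit law that parks globally under unknown delays within given bounds (Theorem~\ref{thm:design}). We prove that no $C^1$ law of this kind parks exponentially outside the region that this design covers (Theorem~\ref{thm:sharp}). For a common delay $D=T$ the region is $k_1D<1/e$. For known delays we then attain the best possible convergence rate without giving up global convergence (Theorem~\ref{thm:rate}). Finally, for a vehicle starting from rest, the line-of-sight barrier of \cite{modular} survives throughout the region, whereas the double barrier survives no positive common delay (Proposition~\ref{prop:barrier}).

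Several ingredients are classical. The constant $1/e$ is the oscillation threshold of a scalar delay equation \cite{gyori}. Our change of variable is in the spirit of Artstein's reduction \cite{artstein}, and nested saturations \cite{teel} were applied to delayed integrator chains in \cite{mazenc}. The linearized steering loop is a delayed PD loop, for which delay margins \cite{chen} and dominance of multiple roots \cite{boussaada,balogh} are well studied. Prescribing the local behavior of a global design is the aim of \cite{benachour} in the delay-free case. What is new here is that the limits set by the final straight approach are attained globally, by the singular nonlinear system with both delays.

\section{Modular Feedback with Input Delays}

For constant delays $D,T\ge0$, the vehicle obeys
\[
\dot x=v(t-D)\cos\theta,\quad \dot y=v(t-D)\sin\theta,\quad \dot\theta=\omega(t-T).
\]
Write $(x,y)=-\rho(\cos\delta,\sin\delta)$, and let $\gamma=\delta-\theta$ be the line-of-sight (LoS) angle. The angles are real-valued and continuous in time. While $\rho>0$,
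\begin{subequations}\label{eq:polar}
\begin{align}
\dot\rho&=-u\rho\cos\gamma,\qquad u(t):=\frac{v(t-D)}{\rho(t)},\\
\dot\delta&=u\sin\gamma,\\
\dot\gamma&=u\sin\gamma-\omega(t-T).
\end{align}
\end{subequations}
The numerator of $u$ is the vehicle's actual speed at time $t$, so $u$ can be measured without memory and without knowing $D$. We write $\xi=(\delta,\gamma)^\top$ and $p^\pm=\max\{\pm p,0\}$. Differential relations hold almost everywhere, and $C$ denotes constants that may change from line to line.

\paragraph{Forward velocity feedback}
For $t\ge0$ we retain the feedback of \cite{aicardi,modular},
\begin{equation}\label{eq:v}
\fbox{$v=k_1\rho\cos\gamma$}=-k_1(x\cos\theta+y\sin\theta),\quad k_1>0.
\end{equation}
For $t\ge D$ it gives
\begin{equation}\label{eq:u}
u(t)=k_1\cos\gamma(t-D)\,\exp\Big(\int_{t-D}^t u\cos\gamma\,d\tau\Big).
\end{equation}
A straight approach $\xi=0$, $\rho=\rho_0e^{-\lambda t}$ requires
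\begin{equation}\label{eq:lambda}
\lambda=k_1e^{\lambda D}.
\end{equation}
This equation has a real root exactly when $k_1D\le1/e$. In that case $\lambda$ denotes the smallest root. It increases with $D$ and satisfies $\lambda\ge k_1$ and $\lambda D\le1$.

\paragraph{Initial data and stability definition}
The initial data consist of $\rho_0>0$, $(\delta_0,\gamma_0)\in\R^2$, and bounded measurable commands $v$ on $[-D,0)$ and $\omega$ on $[-T,0)$. The vehicle starts \emph{from rest} if these stored commands vanish. Arbitrary stored commands can drive the vehicle into $\rho=0$ before any feedback acts. We therefore call the data \emph{admissible} if
\begin{equation}\label{eq:adm}
|v(\tau)|\le k_1\rho_0e^{-\lambda\tau},\qquad -D\le\tau<0,
\end{equation}
that is, if the stored speeds do not exceed those of the straight approach. When $k_1D>1/e$, only starts from rest are called admissible. The angular size of the data is
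\[
N_0=|\delta_0|+|\gamma_0|+T\sup\nolimits_{[-T,0)}|\omega| .
\]

\begin{definition}\label{def:park}
A \emph{steering law} is a feedback $\omega=\Omega(\delta,\gamma,u)$, applied for $t\geq0$, with $\Omega\in C^1$ and $\Omega(0,0,u)\equiv0$. It \emph{parks} the unicycle if for each $r>0$ there are $C,\mu>0$ such that every solution of \eqref{eq:polar}, \eqref{eq:v} with admissible data and $N_0\le r$ satisfies, for all $t\ge0$,
\[
0<\rho(t)\le C\rho_0e^{-\mu t},\qquad |\xi(t)|\le CN_0e^{-\mu t}.
\]
\end{definition}

Parking implies the class $\mathcal{KL}$ estimate by which \cite{modular} defines global asymptotic stability on $\{\rho>0\}\times\R^2$, as well as local exponential stability. As in \cite{modular}, these are properties of the polar state, not of the Cartesian one.

\paragraph{Recovering modularity}
The following lemma takes the place of the identity $\rho/\rho=1$.

\begin{lemma}\label{lem:u}
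Let $k_1D\le1/e$. For admissible data and any locally bounded steering signal, the following hold.

(i) We have $\rho>0$ and $|u|\le\lambda$ for all $t\ge0$, and the data at every later time are admissible.

(ii) For each $\vartheta>0$ there are $\bar\gamma\in(0,\pi/2)$ and $H_1>0$, independent of the solution, such that $u(t)\ge\lambda-\vartheta$ whenever $|\gamma|\le\bar\gamma$ on $[t-H_1,t]\subset[0,\infty)$.
\end{lemma}

\begin{proof}
(i) If $D=0$, then $u=k_1\cos\gamma$. Let $D>0$. On $[0,D)$, \eqref{eq:lambda} and \eqref{eq:adm} give $|\dot\rho|\le|v(t-D)|\le\lambda\rho_0e^{-\lambda t}$. Hence $\rho\ge\rho_0e^{-\lambda t}$, $|u|\le\lambda$, and $|\dot\rho|\le\lambda\rho$ there. It follows that $|v(\tau)|\le k_1\rho(t)e^{\lambda(t-\tau)}$ for $t\in[0,D]$ and $\tau\in[t-D,t)$. This is admissibility at time $t$, so the argument can be repeated.

(ii) Put $u_0=0$ and $u_{j+1}=k_1\cos\bar\gamma\,\exp(Du_j\cos\bar\gamma)$. If $|\gamma|\le\bar\gamma<\pi/2$ on $[t',t]$, then \eqref{eq:u} and induction give
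\begin{equation}\label{eq:uj}
u\ge u_j\quad\text{on }[t'+(j+1)D,\,t].
\end{equation}
For $\bar\gamma=0$ the sequence $u_j$ increases to $\lambda$. Each $u_j$ is continuous in $\bar\gamma$, so $u_j\ge\lambda-\vartheta$ for some $j$ and $\bar\gamma>0$.
\end{proof}

By (i) and \eqref{eq:u}, for $t\ge D$,
\begin{equation}\label{eq:ufactor}
u(t)=\kappa(t)\cos\gamma(t-D),\quad 0<\kappa(t):=\frac{k_1\rho(t-D)}{\rho(t)}\le\lambda .
\end{equation}
For the steering we cancel the drift of $\gamma$ as in \cite{modular,part2}, but with the actual speed in place of the commanded one:
\begin{equation}\label{eq:omega}
\fbox{$\omega=u\sin\gamma+\tilde\omega(\delta,\gamma)$}
\end{equation}
For $D=0$ the first term is the term $\frac{k_1}{2}\sin2\gamma$ of \cite{modular}. The cancellation arrives $T$ time units late, but its error is an exact derivative. Indeed, $\phi(t):=\delta(t)-\theta(t+T)$ satisfies $|\phi(0)|\le N_0$ and
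\begin{subequations}
\begin{align}
\dot\phi&=-\tilde\omega, &&t\ge0,\label{eq:phi}\\
\gamma(t)&=\phi(t-T)+\int_{t-T}^tu\sin\gamma\,d\tau, &&t\ge T.\label{eq:gamma}
\end{align}
\end{subequations}
Thus $\tilde\omega$ again drives a pure integrator, which is followed by a loop of gain at most $\lambda T$.

\section{Steering Laws and Their Limits}

We first design a law for all delays with $k_1D\le1/e$ and $\lambda T<1$. We then show that this region cannot be enlarged, and finally optimize the rate inside it.

\subsection{Design for unknown delays}

\begin{theorem}\label{thm:design}
Let $\bar D,\bar T\ge0$ satisfy $k_1\bar D\le1/e$ and $q:=\ell\bar T<1$, where $\ell$ is the smallest root of $\ell=k_1e^{\ell\bar D}$. Put $G=1/(1-q)$ and choose
\begin{equation}\label{eq:gains}
0<k_2\le\frac{\ell}{100G^4},\qquad 0<k_3\le\frac{k_2}{200G\ell}.
\end{equation}
Then the steering law \eqref{eq:omega} with
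\begin{equation}\label{eq:deto}
\fbox{$\tilde\omega=k_2\tanh(\gamma+\sigma),\quad \sigma=\frac14\tanh(4k_3\delta)$}
\end{equation}
parks the unicycle for every $D\in[0,\bar D]$ and $T\in[0,\bar T]$. Moreover, $|\omega|\le\ell+k_2$ for all $t\ge0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:u}, $|u|\le\ell$. This gives the bound on $\omega$ and global existence. Note that $D,T\le1/\ell$. Fix $r$ and let $N_0\le r$. Constants $C$ may depend on $r$.

\emph{Step 1: the vehicle ends up driving forward.}
Let $h=1/25$. Since $|\dot\phi|\le k_2\le\ell/100$, the variable $\phi$ changes by at most $h$ in time $4/\ell$. Suppose that $p:=\phi(t)\ge1/2$ at some $t\ge4/\ell$, and put $n=(p+1+h-\pi/2)^+$. The integral in \eqref{eq:gamma} is at most $1$ in modulus, so on $[t-3/\ell,t]$,
\[
-\tfrac12-h\le\gamma\le\tfrac\pi2+n .
\]
There, $\cos\gamma\ge-n$ and $\sin\gamma\ge-\max\{n,\gamma^-\}$. By \eqref{eq:ufactor}, on $[t-2/\ell,t]$ we have $-\ell n\le u\le\ell$, and therefore $u\sin\gamma\ge-\ell\max\{n,\gamma^-\}$. Also
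\[
p-h-n=\min\{p-h,\tfrac\pi2-1-2h\}\ge\tfrac12-h .
\]
Hence \eqref{eq:gamma} yields, for $\tau\in[t-1/\ell,t]$,
\[
\gamma(\tau)\ge\tfrac12-h-\sup\nolimits_{[\tau-T,\tau]}\gamma^- .
\]
One application gives $\gamma\ge-2h$ on $[t-1/\ell,t]$. A second gives $\gamma(t)\ge\frac12-3h>\frac38$. Since $|\sigma|\le\frac14$, we get $\dot\phi(t)\le-k_2\tanh\frac18\le-k_2/9$.

The case $\phi(t)\le-1/2$ is symmetric. Thus $|\phi|\le1/2$ for $t\ge4/\ell+9N_0/k_2$. Put $t_0=8/\ell+9N_0/k_2$. By \eqref{eq:gamma}, and by \eqref{eq:uj} with $j=1$, we have $|\gamma|\le3/2$ and $u\ge k_1\cos\frac32$ on $[t_0-T,\infty)$. On this interval $\dot\rho\le-k_1\rho\cos^2\frac32$, while $\rho\le\rho_0e^{\ell t}$ before it. This proves the estimate for $\rho$. On the same interval,
\begin{equation}\label{eq:lin}
\dot\delta=c\gamma,\qquad \dot\phi=-k_2\nu(\gamma+\sigma),
\end{equation}
with $c(t)=u\sin\gamma/\gamma\in[k_1/22,\ell]$ and $\nu(t)\in[\frac12,1]$.

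Since $|\omega|\le C|\xi|$ for $t\ge0$, Gronwall's inequality gives $|\xi|+|\phi|\le CN_0$ on $[0,t_0]$. It also gives $\xi\equiv0$ if $N_0=0$, so we assume $N_0>0$.

\emph{Step 2: $\gamma$ follows a positive multiple of $\phi$.}
Let $g=1$ on $[t_0-T,t_0)$ and
\[
g(t)=1+\int_{t-T}^tcg\,d\tau,\qquad t\ge t_0 .
\]
Because $0\le cT\le q$, the contraction principle gives a unique bounded solution. It is continuous on $[t_0,\infty)$ and satisfies $1\le g\le G$. By \eqref{eq:gamma}, the error $z=\gamma-g\phi$ obeys, for $t\ge t_0$,
\[
z(t)=\phi(t-T)-\phi(t)+\int_{t-T}^t\!\big[cg\,(\phi(\tau)-\phi(t))+cz\big]d\tau .
\]
With suprema taken over $[t-T,t]$, it follows that
\begin{equation}\label{eq:z}
|z(t)|\le GT\sup|\dot\phi|+q\sup|z| .
\end{equation}
Let $d$ be the distance from $\phi$ to the interval $I$ with endpoints $-\sigma/(2G)$ and $-2\sigma$. Define $\eta=1/(12G^2)$ and
\[
m=Me^{-k_2(t-t_0)/16},\qquad R=G|\phi|+|\sigma|+m .
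\]
Here $M=CN_0$ is so large that $|z|<\eta m$ on $[t_0-T,t_0]$ and $d(t_0)\le2M$.

We claim that $|z|<\eta R$ for all $t\ge t_0$. Suppose that equality first occurs at time $t$. On $[t_0-T,t]$ we have $|\gamma|+|\sigma|\le2R$, so \eqref{eq:gains} and \eqref{eq:lin} give
\begin{equation}\label{eq:slow}
|\dot\phi|\le2k_2R,\qquad |\dot\sigma|\le2k_3\ell R\le\frac{k_2R}{100G},
\end{equation}
and hence $|\dot R|\le3Gk_2R$. Now \eqref{eq:z} and $q=1-1/G$ yield
\begin{align*}
\frac{|z(t)|}{\eta R(t)}&\le\Big(24G^3k_2T+1-\frac1G\Big)e^{3Gk_2T}\\
&\le\exp\Big(27G^3k_2T-\frac1G\Big)<1,
\end{align*}
because $k_2T\le1/(100G^4)$. This contradiction proves the claim, and \eqref{eq:slow} holds for all $t\ge t_0$.

\emph{Step 3: $\phi$ takes the sign opposite to $\delta$.}
Put $W=d+|\sigma|/2$. From $|\phi|\le d+2|\sigma|$ we obtain
\begin{align}
R&\le Gd+3G|\sigma|+m\le6GW+m,\label{eq:R}\\
|z|&\le\frac d{12}+\frac{|\sigma|}{4G}+\frac m{12}\le\frac W2+\frac m{12}.\label{eq:z2}
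\end{align}
Suppose that $\phi$ lies above $I$. Then $\phi=d-\sigma/(2G)$ if $\sigma\ge0$, and $\phi=d+2|\sigma|$ if $\sigma<0$. In both cases $g\phi+\sigma\ge W$. By \eqref{eq:lin} and \eqref{eq:z2}, $\dot\phi\le-k_2(W/4-m/12)$. By \eqref{eq:slow} and \eqref{eq:R}, the endpoints of $I$ move with speed at most $k_2(6W+m)/50$. The case of $\phi$ below $I$ is symmetric. Therefore
\[
\dot d\le-\frac{k_2}{8}(d-m)\quad\text{wherever }d>0,
\]
and comparison gives $d\le2m$ for all $t\ge t_0$.

By the definition of $d$, $\phi\sgn\delta\le d-|\sigma|/(2G)$. With \eqref{eq:z2}, this gives $\gamma\sgn\delta\le-|\sigma|/(4G)+3Gm$, and so
\begin{equation}\label{eq:delta}
\frac{d|\delta|}{dt}\le-\frac{k_1}{88G}|\sigma|+3G\ell m .
\end{equation}
Integration shows that $|\delta|\le CN_0\le Cr$. On this range $|\sigma|\ge|\delta|/C$, so \eqref{eq:delta} gives $|\delta|\le CN_0e^{-\mu t}$ for some $\mu=\mu(r)\in(0,k_2/16)$. The same bound for $\gamma$ follows from $|\gamma|\le2R$ and \eqref{eq:R}.
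\end{proof}

We call \eqref{eq:omega}, \eqref{eq:deto} the Delay-Tolerant (DeTo) controller. Its argument $\gamma+\sigma$ is a low-gain counterpart of the backstepping variable of \cite{modular}. By Step 1, the vehicle makes no reversal after the time $t_0$.

\subsection{Sharpness of the delay region}

Let $k_1D\le1/e$ and $T>0$. Let $K=(b,a)$ be the gradient of $\Omega$ in $(\delta,\gamma)$ at $(0,0,\lambda)$. Near the straight approach, the angles obey
\begin{equation}\label{eq:frozen}
\dot\xi=A\xi-BK\xi(t-T)+f,
\end{equation}
where $A=\left[\begin{smallmatrix}0&\lambda\\0&\lambda\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$, and $f$ collects the remaining terms. The matrix $\mathcal M(s)=sI_2-A+BKe^{-sT}$ has determinant $e^{-sT}P(s)$, where
\[
P(s)=s(s-\lambda)e^{sT}+as+\lambda b .
\]
The function $P''$ does not depend on the gains. Its largest zero is $-\mu^*$, where
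\begin{equation}\label{eq:mustar}
\fbox{$\displaystyle\mu^*=\frac{4-\lambda T-\sqrt{\lambda^2T^2+8}}{2T}$}
\end{equation}
Moreover $P''>0$ on $(-\mu^*,\infty)$, and $\mu^*$ has the sign of $1-\lambda T$.

The next lemma belongs to the linear theory of \cite{boussaada,balogh}, and the integral factorization in its proof follows \cite{balogh}. We include a proof because we need a connected family of gains. We use Pontryagin's theorem \cite[Ch.~13]{bellman}: if a real polynomial $Q$ in $s$ and $e^{sT}$ has a principal term (a term of highest degree in both variables) and all zeros of $Q$ lie in $\re s<0$, then the entire function $Q(iy)+Q(-iy)$ has only real zeros.

\begin{lemma}\label{lem:roots}
(i) For all real $a,b$, the function $P$ has a zero with $\re s\ge-\mu^*$.

(ii) For $s_1,s_2\in[-\mu^*,0)$, choose $a,b$ so that $P$ vanishes at $s_1$ and $s_2$, doubly if they coincide. Then $a>\lambda$, $b>0$, and $P$ has no other zero with $\re s>-\mu^*$.
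\end{lemma}

\begin{proof}
(i) Otherwise, by Pontryagin's theorem, $E(y)=P(-\mu^*+iy)+P(-\mu^*-iy)$ has only real zeros $\pm y_j$. It is even, nonconstant, and of exponential type, and $E(0)\ne0$. Hadamard's theorem gives $E(y)=E(0)\prod_j(1-y^2/y_j^2)$, so $E''(0)\ne0$. But $E''(0)=-2P''(-\mu^*)=0$.

(ii) Strict convexity gives $\lambda b=P(0)>0$ and $a-\lambda=P'(0)>0$. Let $L(s)=(s-s_1)(s-s_2)$, and let $\chi$ be the inverse Laplace transform of $1-s(s-\lambda)/L(s)$. Then $L(d/d\tau)\chi=0$ and $\chi(0)=\lambda-s_1-s_2>0$. Integration by parts gives
\[
L(s)\Big(1-\int_0^T\!\chi e^{-s\tau}d\tau\Big)=s(s-\lambda)+(\chi(T)s+b')e^{-sT}
\]
for some constant $b'$. The left side is divisible by $L$, so $\chi(T)=a$, $b'=\lambda b$, and the right side is $e^{-sT}P(s)$.

Since $s_1,s_2$ are real, $\chi$ has at most one real zero, counted with multiplicity. It is positive at $0$ and $T$, hence on $[0,T]$. For $\varsigma=\re s>-\mu^*$ we obtain
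\[
\Big|\int_0^T\!\chi e^{-s\tau}d\tau\Big|\le\int_0^T\!\chi e^{-\varsigma\tau}d\tau=1-e^{-\varsigma T}\frac{P(\varsigma)}{L(\varsigma)}<1 .
\]
The last inequality holds because $P(\varsigma)/L(\varsigma)$ is the second divided difference of $P$ at $s_1,s_2,\varsigma$, which is positive.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let the forward velocity be \eqref{eq:v}.

(i) Let $k_1D>1/e$ and $\rho_0>0$, with arbitrary stored commands and an arbitrary steering signal. If $(x,y)\to0$ and $\theta$ converges, then $v$ takes both signs at arbitrarily large times. In particular, no solution of \eqref{eq:polar} has $(\rho,\delta,\gamma)\to0$.

(ii) Let $k_1D\le1/e$ and $T>0$. For every steering law and every real $\mu>\mu^*$, there are $\bar r>0$ and admissible data with arbitrarily small $N_0$ for which the following fails:
\begin{equation}\label{eq:toofast}
\sup\nolimits_{t\ge0}|\xi(t)|\le\bar r\quad\text{and}\quad \xi(t)=O(e^{-\mu t}).
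\end{equation}
Hence no steering law parks if $\lambda T\ge1$. If $\lambda T>1$, the angles are Lyapunov unstable under every steering law.
\end{theorem}

\begin{proof}
(i) First, $v$ is not eventually zero. If it were, there would be a least time $t^*>0$ from which $\rho\equiv0$. Then $v=0$ on $[(t^*-D)^+,\infty)$. Since $\frac{d}{dt}\rho^2=-2v(t)v(t-D)/k_1$, the distance would be constant on that interval, against the minimality of $t^*$.

Suppose that $v$ eventually keeps one sign. After rotating the frame and, if needed, replacing $(x,y,v)$ by its negative, we may assume that $\theta\to0$ and that $v\ge0$ eventually. For large $t$,
\[
X(t):=-x(t)=\int_t^\infty v(\tau-D)\cos\theta(\tau)\,d\tau>0,
\]
and the corresponding formula for $y$ gives $y=o(X)$. Thus $v=k_1(1+o(1))X$, and eventually $\dot X\le-kX(t-D)$ for some $k$ with $kD>1/e$.

The rest is the classical oscillation argument \cite{gyori}. Integration over $[t,t+D/2]$ gives $X(t)\ge\frac{kD}2X(t-D/2)$. So $\Lambda=\liminf X(t-D)/X(t)$ lies in $[1,\infty)$. Integrating $-\dot X/X$ over $[t-D,t]$ gives $\ln\Lambda\ge kD\Lambda$, which contradicts $\ln\Lambda\le\Lambda/e$. For the last assertion of (i), note that $(\rho,\delta,\gamma)\to0$ would give $\theta\to0$ and, eventually, $v>0$.

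(ii) By Lemma~\ref{lem:roots}(i), there are $s_0$ with $\re s_0\ge-\mu^*$ and a complex row vector $w\ne0$ with $w\mathcal M(s_0)=0$. Let $\xi(0)$ be any nonzero multiple of a fixed real vector that $w$ does not annihilate. Store the commands $v(\tau)=k_1\rho_0e^{-\lambda\tau}$ and $\omega(\tau)=0$. Suppose that \eqref{eq:toofast} holds.

For $t<0$ set $\xi=0$, $u=\lambda$, and $\rho=\rho_0e^{-\lambda t}$. Then \eqref{eq:u}, and with it Lemma~\ref{lem:u}(ii), holds on the whole line. Hence $\sup|u-\lambda|$ is small when $\bar r$ is small. Recall that $\Omega\in C^1$ and $\Omega(0,0,u)\equiv0$. For any $\vartheta>0$ we can therefore choose $\bar r$ so that \eqref{eq:frozen} holds for $t\ge0$ with
\[
|f(t)|\le\vartheta\big(|\xi(t)|+|\xi(t-T)|\big).
\]
The Laplace transforms satisfy $\mathcal M(s)\hat\xi(s)=\xi(0)+\hat f(s)$ for $\re s>-\mu$. Choose $\varsigma\in(-\mu,-\mu^*)$ so that $P$ has no zero on $\re s=\varsigma$. On that line $\mathcal M^{-1}$ is bounded and square integrable. Write $\|f\|$ for the $L^2(0,\infty)$ norm of $e^{-\varsigma t}f$. By \eqref{eq:toofast}, $\|\xi\|$ is finite, and Plancherel's theorem and the bound on $f$ give
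\[
\|\xi\|\le C(|\xi(0)|+\|f\|),\qquad \|f\|\le C\vartheta\|\xi\|,
\]
with $C$ independent of $\vartheta$. For small $\vartheta$ it follows that $\|f\|\le C\vartheta|\xi(0)|$. Since $\re s_0>\varsigma$,
\[
|w\xi(0)|=|w\hat f(s_0)|\le C\|f\|\le C\vartheta|\xi(0)| ,
\]
which is false for small $\vartheta$.

If $\lambda T\ge1$, then $\mu^*\le0$ and every $\mu>0$ is excluded. If $\lambda T>1$, we may take $\mu=0$, which is instability.
\end{proof}

Part (ii) uses $\Omega$ only near $(0,0,\lambda)$, so it also applies to the four controllers of \cite{modular}. Part (i) applies even to steering with memory or prediction. Together, Theorems~\ref{thm:design} and~\ref{thm:sharp} give the exact margin.

\begin{corollary}\label{cor:margin}
With the forward velocity \eqref{eq:v}, a steering law that parks in the sense of Definition~\ref{def:park} exists if and only if $k_1D\le1/e$ and $\lambda T<1$.
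\end{corollary}

\subsection{Rate-optimal design}

Lemma~\ref{lem:u} limits the decay rate of the distance to $\lambda$, and Theorem~\ref{thm:sharp} limits that of the angles to $\mu^*$. DeTo, with its low gains, is far from the second limit. We reach that limit by deforming the gains slowly on a logarithmic scale of $|\xi|$.

\begin{theorem}\label{thm:rate}
Let $D\ge0$ and $T>0$ be given, with $k_1D\le1/e$ and $\lambda T<1$. There is a bounded $C^\infty$ function $\tilde\omega(\delta,\gamma)$ such that \eqref{eq:omega} parks the unicycle, and every solution with admissible data satisfies
\[
\dot\rho/\rho\to-\lambda,\qquad \xi(t)=O(e^{-\mu t})\ \text{ for all }\mu<\mu^* .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the feedback.}
The gains of Lemma~\ref{lem:roots}(ii) depend smoothly on $(s_1,s_2)$. As $s_2\to0$ they tend to $b=0$ and $a=(\lambda-s_1)e^{s_1T}$. This value of $a$ exceeds $\lambda$ by convexity, and it tends to $\lambda$ as $s_1\to0$. Choose first $s_1$ and then $s_2$ close to $0$. Then $k_2=a-\lambda$ and $k_3=b/k_2$ satisfy \eqref{eq:gains} with $\bar D=D$ and $\bar T=T$. The corresponding DeTo law $\Omega_0$ has linearization $(b,a)$.

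Moving $(s_1,s_2)$ along a segment to $(-\mu^*,-\mu^*)$ gives a smooth path of gains $K(\alpha)$, $\alpha\in\R$. We take it equal to the linearization of $\Omega_0$ for $\alpha\le0$, and to the final gain for $\alpha\ge1$. For $\varepsilon,r_0\in(0,1]$, set
\begin{equation}\label{eq:rama}
\omega=\Omega_0(\delta,\gamma,u)+\Big[K\Big(\varepsilon\ln\frac{r_0}{|\xi|}\Big)-K(0)\Big]\xi .
\end{equation}
The added term vanishes for $|\xi|\ge r_0$ and is linear near $\xi=0$. It is therefore smooth and bounded by $C\min\{r_0,|\xi|\}$.

\emph{Step 2: a capture region independent of $r_0$.}
By Lemma~\ref{lem:roots}(ii) and the spectral criterion for retarded equations \cite{hale}, system \eqref{eq:frozen} with $K=K(\alpha)$ and $f=0$ is exponentially stable for each $\alpha$. The estimate is uniform in $\alpha$, since the gains range over a compact set and exponential estimates persist under small changes of the gain.

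Let $n(t)=\sup_{[t-T,t]}|\xi|$. By variation of constants, there are $H\ge T$, $C_1>1$, and $\vartheta_0>0$ with the following property, for every $\alpha$ and every $t_1$ with $n_1:=n(t_1)>0$. On $[t_1,t_1+H]$ we have $|\xi|<C_1n_1$ for as long as $|f|\le\vartheta_0n_1$. If this bound on $f$ holds throughout, then $n(t_1+H)\le n_1/2$.

Let $t_1\ge T$ and $0<n_1\le1$. Write the closed loop under \eqref{eq:rama} as \eqref{eq:frozen}, with $\alpha$ frozen at $\varepsilon\ln(r_0/n_1)$. While $|\xi|\le C_1n_1$, freezing changes the command by at most
\[
C\varepsilon\,|\xi|\,\big|\ln(|\xi|/n_1)\big|\le C\varepsilon n_1 .
\]
If also $|u-\lambda|\le\vartheta$ from time $t_1-T$ on, then
\[
|f|\le C(\vartheta+n_1+\varepsilon)n_1,
\]
with $C$ independent of $r_0$ and $\varepsilon$. Fix $\varepsilon$, $\vartheta\le\lambda/2$, and $r_1\le1$ so that $C(\vartheta+r_1+\varepsilon)\le\vartheta_0$. Take $\bar\gamma$ and $H_1$ from Lemma~\ref{lem:u}(ii), and decrease $r_1$ so that $C_1r_1\le\bar\gamma$. Suppose that
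\begin{equation}\label{eq:capture}
|\xi|\le r_1\quad\text{on }[t_1-T-H_1,\,t_1]\subset[0,\infty).
\end{equation}
Until $|\xi|$ reaches $C_1n_1$ we have $|\gamma|\le\bar\gamma$, hence $|u-\lambda|\le\vartheta$, hence $|f|\le\vartheta_0n_1$. So $|\xi|$ does not reach $C_1n_1$ on $[t_1,t_1+H]$, and $n$ is halved. Since $|\gamma|\le\bar\gamma$ persists, the argument repeats with a new frozen gain. It gives
\begin{equation}\label{eq:halve}
|\xi(t)|\le2C_1n_12^{-(t-t_1)/H},\quad u(t)\ge\lambda/2,\quad t\ge t_1 .
\end{equation}
(If $n$ vanishes at some stage, $\xi$ stays zero.)

\emph{Step 3: every solution is captured.}
Let $t^*$ be the first time $t\ge T$ with $|\xi(t)|\le r_0$. From $T$ until $t^*$ the command is that of DeTo. The data at time $T$ are admissible and have size at most $CN_0$. By Theorem~\ref{thm:design}, $t^*$ is finite, and bounded in terms of $r$ and $r_0$ when $N_0\le r$.

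The commands \eqref{eq:rama} are bounded uniformly in $r_0$. Hence the admissible data at time $t^*$ have size bounded independently of $r$ and $r_0$. By Theorem~\ref{thm:design}, there is $H_2\ge T+H_1$, also independent of $r$ and $r_0$, such that the DeTo solution from these data satisfies \eqref{eq:capture} with $t_1=t^*+H_2$ and with $r_1/2$ in place of $r_1$.

Compare this solution with the actual one in the variables $(\ln\rho,\delta,\gamma)$. They share their stored commands, and both satisfy $|u|\le\lambda$ and \eqref{eq:ufactor}. By $|e^{p}-e^{p'}|\le\max\{e^p,e^{p'}\}|p-p'|$, their values of $u$ differ by at most $C$ times the largest difference of the states so far. The two steering laws differ by at most $Cr_0$. Gronwall's inequality thus bounds the difference of the states on $[t^*,t^*+H_2]$ by $Cr_0$, with $C$ independent of $r$ and $r_0$. Fix $r_0$ so that $Cr_0\le r_1/2$. Then the actual solution satisfies \eqref{eq:capture}.

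For $N_0\le r$ the time $t_1$ is bounded. On $[0,t_1]$ we therefore have $|\xi|\le CN_0$ and $\rho\le C\rho_0$, with $C$ now depending on $r$. Together with \eqref{eq:halve}, this proves parking.

\emph{Step 4: the rates.}
Lemma~\ref{lem:u} gives $u\to\lambda$, so $\dot\rho/\rho\to-\lambda$. Eventually $|\xi|<r_0e^{-1/\varepsilon}$, and then \eqref{eq:frozen} holds with $K=K(1)$ and $f=o(n(t))$. By Lemma~\ref{lem:roots}(ii), the characteristic roots for $K(1)$ satisfy $\re s\le-\mu^*$. Variation of constants and Gronwall's inequality give every rate $\mu<\mu^*$.
\end{proof}

Define the \emph{rate} of a parking law as the supremum of all $\mu$ such that $\rho+|\xi|=O(e^{-\mu t})$ for all admissible data.

\begin{corollary}\label{cor:rate}
For given $D\ge0$ and $T>0$, the largest rate over all $k_1>0$ in \eqref{eq:v} and all parking steering laws is
\[
\mu_{\max}=\min\Big\{\frac1D,\ \frac{3-\sqrt5}{2T}\Big\},
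\]
with $1/0=\infty$. The law \eqref{eq:rama} with $k_1=\mu_{\max}e^{-\mu_{\max}D}$ attains it.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:margin}, the available values of $\lambda>0$ are those with $\lambda D\le1$ and $\lambda T<1$. For each of them, Lemma~\ref{lem:u}(i) and Theorems~\ref{thm:sharp} and~\ref{thm:rate} show that the best rate is $\min\{\lambda,\mu^*\}$. By \eqref{eq:mustar}, $\mu^*$ decreases in $\lambda$, and it equals $\lambda$ at $\lambda T=(3-\sqrt5)/2$.
\end{proof}

\section{Barriers under Delay}

Two controllers of \cite{modular} keep the vehicle from facing directly away from the target. BoLSA renders the set $\{|\gamma|<\pi\}$ invariant, and BAgAl does so for $\{|\delta|<\pi,\ |\gamma|<\pi\}$. Stored commands can push the state across any barrier, so we consider starts from rest.

BoLSA loses its barrier for every $T>0$, even when $k_1D\le1/e$. From $\gamma_0=0$, its command on $[0,T]$ is a fixed nonzero multiple of $\delta_0$. For large $|\delta_0|$ this carries $|\gamma|$ beyond $\pi$ by time $2T$. The next result shows that this loss can be avoided, while the loss of the double barrier cannot.

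\begin{proposition}\label{prop:barrier}
Let the vehicle start from rest.

(i) In the setting of Theorem~\ref{thm:design}, if $|\gamma_0|<\pi$, then $|\gamma(t)|\le\max\{|\gamma_0|,5\pi/6\}$ for all $t\ge0$.

(ii) Let $D=T>0$ and $k_1D\le1/e$. No feedback $\omega=\Omega(\delta,\gamma,u)$, continuous or not, keeps in $\{|\delta|<\pi,\ |\gamma|<\pi\}$ all solutions of \eqref{eq:polar}, \eqref{eq:v} that start there.
\end{proposition}

\begin{proof}
(i) Extend the state by constants to $t<0$, with $u=0$ and $\phi=\gamma_0$. Then \eqref{eq:gamma} holds for all $t$, and so does $u(t)\le\ell(\cos\gamma(t-D))^+$. Let $h=1/25$ as before. If $\phi(t)\ge3/2$ at some $t\ge0$, then $\gamma(t)\ge\frac12-h>\frac14$, so $\dot\phi(t)<0$. Hence $\phi\le\Gamma:=\max\{|\gamma_0|,5\pi/6\}$ at all times.

Suppose that $\gamma\le\pi$ up to time $t$, and let $p=\phi(t-T)$. If $p\le\pi/2$, then $\gamma(t)\le\pi/2+1\le\Gamma$. Otherwise $0<p-1-h\le\gamma\le\pi$ on $[t-T-D,t]$. There, $0\le\sin\gamma\le1$ and $\cos\gamma\le(\pi/2+1+h-p)^+$. By \eqref{eq:gamma},
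\[
\gamma(t)\le p+(\tfrac\pi2+1+h-p)^+\le\Gamma,
\]
since $\pi/2+1+h<5\pi/6$. Thus $\gamma$ never reaches $\pi$ and never exceeds $\Gamma$. The lower bound is symmetric.

(ii) Take $\gamma_0=\pi/4$. On $[0,T)$ the vehicle stands still. Its commands are the constants $v_0=k_1\rho_0/\sqrt2$ and $\omega_0=\Omega(\delta_0,\pi/4,0)$, and they act on $[T,2T)$. By Lemma~\ref{lem:u}, $k_1e^{-\lambda T}/\sqrt2\le u\le\lambda$ there. If $|\gamma|$ stays below $\pi$, then $|\omega_0|\le\lambda+2\pi/T$, and so $|\dot\gamma|\le2\lambda+2\pi/T$. Hence $\gamma$ remains in $[\pi/8,3\pi/8]$ for a time independent of $\delta_0$. During that time $\delta$ increases by at least a positive amount independent of $\delta_0$. For $\delta_0$ close to $\pi$, it crosses $\pi$.
\end{proof}

\section{Comparing Margins}

Since $\lambda\mapsto\lambda e^{-\lambda D}$ increases on $[0,1/D]$, the region of Corollary~\ref{cor:margin} is
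\begin{align*}
k_1D&\le1/e &&\text{if } T<D,\\
k_1T&<e^{-D/T} &&\text{if } T\ge D,\ T>0 .
\end{align*}
A steering delay alone is tolerated for $k_1T<1$, and a drive delay alone for $k_1D\le1/e$. For a common delay, the two mechanisms of Theorem~\ref{thm:sharp} set in at the same gain. By comparison, the scalar position loop $\dot X=-k_1X(t-D)$ is exponentially stable for $k_1D<\pi/2$. A gain chosen by that criterion can exceed the polar margin by a factor of almost $\pi e/2\approx4.27$.

For the delays $D=0.6$\,s and $T=0.25$\,s simulated in \cite{bajraktari}, DeTo parks without prediction for every $k_1\le1/(0.6e)\approx0.613$\,s$^{-1}$. For a larger gain in \eqref{eq:v}, no steering signal brings the vehicle to the target pose with finitely many reversals. The best rate for these delays is about $1.53$\,s$^{-1}$.

The delay region and the asymptotic rates are exact, but the gains \eqref{eq:gains} and the parameters in \eqref{eq:rama} are conservative, and the transients they produce may be long. Three matters are not settled here. The first is whether the measurement of $u$ can be dropped over the whole region when $D>0$; for $D=0$ it is not needed. The second is whether nonexponential stabilization is possible at $\lambda T=1$. The third is whether memoryless steering can achieve Cartesian convergence from all poses for $k_1D>1/e$, necessarily with infinitely many reversals.

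\end{document}
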